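# Monotonicity Properties of Slowly Varying Network Flows with Inertia and Application to Robust Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive conditions under which ordered inputs produce ordered densities in a network flow whose momentum equation retains its inertial terms. Misra, Vuffray and Zlotnik proved this property for the parabolic model in which those terms are deleted. We show that it survives with no error term for a class of hyperbolic systems on finite networks with nodal actuators. The class includes the isothermal Euler equations of a real gas with friction and gravity. We assume two slowly varying classical solutions with low Mach number, nondegenerate friction (for gas, no stagnation or flow reversal), and an ordered, nearly steady initial difference. The pipes must be long compared with the friction length. If the gap between the inputs has no spike shorter than the friction time, then the densities are ordered at every node, and along every pipe outside two end layers. Without the condition on spikes, the same holds after averaging over one friction time. The thresholds, which we do not compute, are independent of the size of the network and of the time horizon. Counterexamples show that the pointwise statement needs the restrictions on spikes, pipe lengths and end layers.

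## I. Introduction

Pipeline operators choose compressor settings before they know how much gas their customers will withdraw. A setting is safe if it keeps the pressure within bounds for every withdrawal profile in a given range. This infinite family of constraints reduces to two scenarios when the network is monotone, that is, when a larger injection never produces a smaller density. Misra, Vuffray and Zlotnik [1, Theorem 2] established this property for nonlinear parabolic equations on graphs with nodal actuators.

To apply their theorem to gas, one must delete the inertial terms from the momentum equation. The simulations in [1] suggest that the ordering persists with inertia in slow transients and fails in fast ones. They leave open whether the ordering in slow transients is exact or only approximate.

In this paper we give sufficient conditions for it to be exact. They require low Mach number, nondegenerate friction, long pipes, slow variation, and an ordered, nearly steady initial difference. Under these conditions the order is preserved at all nodes and outside end layers of the pipes, provided that the input gap has no short spikes. Spikes are permitted if the densities are averaged over one friction time. Both solutions may be transient, the graph may have cycles, and the actuators may be nonlinear and time-dependent.

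Section II reviews the model and earlier work, and Section III formulates the network equations. Section IV states the results. Section V gives applications, and Section VI concludes. The main proofs are in Appendices A–C.

## II. Motivation and Background

### A. Gas Pipeline Systems with Inertia

In a pipe with diameter $D$, friction factor $\lambda$ and gas speed $\bar v$, a disturbance of the flow relaxes over the *friction time* $D/(\lambda\bar v)$. The distance that sound travels in this time is the *friction length*. For $D=1$ m, $\lambda=0.01$ and $\bar v=5$ m/s, these scales are about 20 seconds and 7 km. We use the high-friction scaling of the Euler equations, as in [2]. In this scaling the Mach number and the friction length are of order $\varepsilon$, and the friction time is of order $\varepsilon^2$.

### B. Monotonicity for Parabolic and Hyperbolic Systems

The results of [1] build on [3], [4]. Baker, Kazi and Zlotnik [5] examined how monotonicity is lost for gas mixtures. Mazón and Toledo [6] obtained well-posedness and $L^1$ comparison estimates for doubly nonlinear diffusions on metric graphs. These monotonicity results concern models without inertia. Egger and Giesselmann [2] estimated the distance between the hyperbolic and parabolic models, but an estimate of that kind transfers an ordering only up to an error.

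For hyperbolic equations, comparison principles are known for relaxation systems on the line [7] and for the spatially periodic telegraph equation [8]. Positivity on networks is known when the vertex conditions are compatible with the order [9]. The physical vertex conditions are not compatible with it. A pressure wave is reflected with coefficient $2/N-1$ at a junction of $N$ identical pipes, and with coefficient $-1$ where the pressure is prescribed. We know of no earlier exact ordering theorem for the Euler equations that allows such reflections.

Our proof uses the characteristic variables familiar from [7], the fundamental solution of the Goldstein–Kac system [10], [11], and the standard device of an invariant cone around a dominant mode. The new step is the treatment of negative reflections. We dominate them by the diffuse part of the response of a pipe, on a cone of signals that every pipe and every junction preserves.

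## III. Hyperbolic PDE Systems on Metric Graphs

Let $(\mathcal V,\mathcal E)$ be a finite graph without isolated vertices. On each edge $e$, identified with $[0,L_e]$, the density and flow satisfy, for $t\in[0,T]$,

$$
\begin{aligned}
\partial_t\rho_e+\partial_x\phi_e&=0,\\
\varepsilon^2\big(\partial_t\phi_e+\partial_xG_e(\rho_e,\phi_e)\big)+\partial_xp_e(\rho_e)&=-F_e(t,x,\rho_e,\phi_e).
\end{aligned}\tag{1}
$$

For gas, $\rho$ is mass per unit length, $p_e$ is the equation of state, and $G_e=\phi^2/\rho$. The term $F_e$ is a positive multiple of $\phi|\phi|/\rho$ plus a gravity term. Setting $\varepsilon=0$ and solving for $\phi_e$ gives a dissipation relation of the type used in [1],

$$
\phi_e+f_e(t,x,\rho_e,\partial_x\rho_e)=0. \tag{2}
$$

Let $\partial v$ be the set of edge ends at the vertex $v$. For an end $\iota$, let $\rho_\iota$ be the boundary density and $\phi_\iota$ the flow into the edge. The vertex conditions are those of [1]:

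$$
\sum_{\iota\in\partial v}\phi_\iota=q_v(t),\qquad \rho_\iota=\alpha_\iota(t,\rho_v(t))\quad(\iota\in\partial v). \tag{3}
$$

Here $q_v$ is the injection, $\rho_v$ is the nodal density, and $\alpha_\iota$ is an actuator.

We compare two solutions with the same actuators, and write $\Delta\rho=\rho^{(1)}-\rho^{(2)}$, and likewise for other quantities. Given $\mathcal S\subseteq\mathcal V$, the *input gaps* are

$$
d_v=\Delta q_v\quad(v\in\mathcal S),\qquad d_v=\Delta\rho_v\quad(v\notin\mathcal S),
$$

extended by zero to $t<0$.

## IV. Monotone Order Properties

### A. Result for the System with Inertia

The first assumption describes the operating range through one constant $K\ge2$.

**Assumption 1.**

(i) On each edge, both solutions take values in a convex set $\mathcal D_e$ on which $p_e'\ge1/K$ and $\partial_\phi F_e\ge1/K$. On this set, the derivatives of $p_e$ and $G_e$ of orders one to three are continuous and bounded by $K$. So are those of $F_e$ of orders one and two, in all its arguments.

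(ii) On an interval containing the values of both nodal densities, $\partial_\rho\alpha_\iota\ge1/K$, and the derivatives of $\alpha_\iota$ of orders one and two are continuous and bounded by $K$.

For gas, the bound on $\partial_\phi F_e$ means that both flows in a pipe keep one common direction, with speed bounded away from zero. The second assumption involves two further constants, $\Lambda$ and $\theta$.

**Assumption 2.**

(i) *Low Mach number and long pipes:* $0<\varepsilon\le\theta$ and $L_e\ge\Lambda\varepsilon$ for all $e$.

(ii) *Slow variation:* both solutions are $C^2$ and satisfy
$$\big|(\varepsilon^2\partial_t)^i(\varepsilon\partial_x)^k(\rho_e,\phi_e)\big|\le\theta\qquad(1\le i+k\le2).$$

(iii) *Ordered and nearly steady initial difference:* at $t=0$, we have $\Delta\rho_e\ge0$ and
$$\varepsilon^2\big(|\partial_t\Delta\rho_e|+\varepsilon|\partial_t\Delta\phi_e|\big)\le\theta\big(\Delta\rho_e+\varepsilon|\Delta\phi_e|\big).$$

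Condition (ii) limits only the change over one friction time or length, so the solutions may be far from any steady state. Condition (iii) holds for equal initial states and for ordered steady initial states.

**Theorem 1.** *For every $K\ge2$ there are $\Lambda,\theta>0$, depending only on $K$, with the following property. Let two solutions of (1), (3) satisfy Assumptions 1 and 2, and suppose that $d_v\ge0$ for all $v$. Let $w(t)$ denote either $\Delta\rho_v(t)$ at any vertex, or $\Delta\rho_e(t,x)$ at any point*
$$x\in\{0,L_e\}\cup[\Lambda\varepsilon,\;L_e-\Lambda\varepsilon].$$

*(a) Suppose that, for every $v$ and all $0\le t\le t'\le\min(t+\varepsilon^2,T)$,*

$$
d_v(t)\le K\Big(d_v(t')+\frac1{\varepsilon^2}\int_{t-\varepsilon^2}^td_v(s)\,ds\Big). \tag{4}
$$

*Then $w(t)\ge0$ for all $t\in[0,T]$.*

*(b) Whether or not (4) holds,*
$$\int_0^te^{-(t-s)/\varepsilon^2}w(s)\,ds\ge0\qquad\text{for all }t\in[0,T].$$

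Condition (4) excludes spikes. It allows a gap to grow at any rate, and to close at any rate after it has been held for one friction time.

### B. Necessity of the Restrictions

Condition (4), the lower bound on lengths, and the exclusion of end layers cannot be removed from part (a).

**Proposition 2.** *Consider one pipe of length $L$ with $p=\rho$, $G=0$, $F=2\phi$ and $\alpha(t,\rho)=\rho$. Fix any $0<\varepsilon\le\theta$. Each of the following occurs for some pair of solutions with equal initial states and nonnegative input gaps that satisfies Assumption 1 with $K=2$ and Assumption 2(ii).*

*(i) For any $L$, the order fails at a vertex when (4) is not imposed.*

*(ii) For small $L/\varepsilon$, the order fails at a vertex although (4) holds.*

*(iii) For any $L$, the order fails at points arbitrarily close to an end although (4) holds.*

### C. The Limit Case

At $\varepsilon=0$ these restrictions disappear. For completeness we record a form of [1, Theorem 2] without its hypotheses of uniqueness and stability under perturbation. It follows from the classical $L^1$ argument, for which we claim no novelty.

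**Proposition 3.** *Let each $f_e$ be nondecreasing in its last argument and each $\alpha_\iota$ strictly increasing in $\rho$. Consider two $C^1$ solutions of the continuity equation, (2) and (3), with $\Delta\rho\ge0$ at $t=0$. If at each vertex and each time either $\Delta q_v\ge0$ or $\Delta\rho_v\ge0$, then $\Delta\rho\ge0$ everywhere.*

## V. Discussions and Applications

### A. Fixed Inputs at Small Mach Number

**Corollary 4.** *Fix a network, a horizon, and continuous gaps $d_v\ge0$, each piecewise monotone with finitely many pieces. Consider pairs of solutions with these gaps, indexed by $\varepsilon$, that satisfy Assumption 1 with a common $K$ and are uniformly bounded in $C^2$. Suppose that they start from equal states, from ordered steady states, or from states with $\Delta\rho$ bounded below by a fixed positive constant. Then the conclusion of Theorem 1(a) holds for all sufficiently small $\varepsilon$.*

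*Proof.* Assumption 2 holds for small $\varepsilon$. Condition (4) holds if $d_v$ is nondecreasing on $[t,t']$ or nonincreasing on $[t-\varepsilon^2,t]$. For small $\varepsilon$, one of these alternatives applies unless $t$ is within $\varepsilon^2$ of a partition point at which $d_v>0$. In that case continuity gives $d_v(t)\le2d_v(t')$. ∎

As in [1], the existence of the solutions is a hypothesis. For the ideal gas pipe $p=\rho$, $G=\phi^2/\rho$, $F=\phi|\phi|/\rho$, transient solutions with uniform bounds are given by $\rho=Ce^{-\bar v^2(x-\bar vt)}$ and $\phi=\bar v\rho$, with constants $C,\bar v>0$ (see [12]). They solve (1) for every $\varepsilon$.

### B. Application to Robust Feasibility

The end layers do not affect the verification of pressure bounds.

**Corollary 5.** *Let $\rho^{(1)},\rho,\rho^{(2)}$ be the densities of three solutions such that the pairs $(\rho^{(1)},\rho)$ and $(\rho,\rho^{(2)})$ satisfy the hypotheses of Theorem 1(a). Suppose also that $|F_e|\ge1/K$ on $\mathcal D_e$ and that $\theta\le1/(4K)$. If $\rho_e^{(1)}\le\rho_{\max}$ and $\rho_e^{(2)}\ge\rho_{\min}$ at both ends of $e$, then $\rho_{\min}\le\rho_e\le\rho_{\max}$ on all of $e$.*

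*Proof.* Theorem 1 gives the bounds at the ends. The inertial terms in (1) have size at most $\theta+2K\theta^2<1/K$. Hence $\partial_xp_e(\rho_e)$ never vanishes, and $\rho_e$ is monotone in $x$. ∎

## VI. Conclusions

For slow, low-Mach flows with nondegenerate friction in long pipes, and for ordered, nearly steady initial differences, the ordering of [1] remains exact at the nodes when inertia is restored. Spikes in the input gap can destroy it, and averaging over one friction time recovers it. The theorem does not cover stagnation or flow reversal in a gas pipe. We have not computed $\Lambda$ and $\theta$, so we do not claim that any particular pipeline meets these thresholds.

## Appendix A. Proof of Theorem 1

We measure $t$ in units of $\varepsilon^2$ and $x$ in units of $\varepsilon$, and keep the letter $T$ for the horizon. Constants are chosen in the order $\kappa,M_0,M,R,\Lambda,B,T_1,\theta$, each depending only on $K$ and its predecessors. The constant in $O(\theta)$ may depend on all those chosen before $\theta$. At jumps we take right limits in time.

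### A. Reduction to Waves on Segments

Put $w=\Delta\rho$ and $j=\varepsilon\Delta\phi$. Subtracting the two copies of (1) gives the exact equations

$$
w_t+j_x=0,\qquad j_t+(aw+mj)_x=-rj-bw. \tag{5}
$$

Here $a,m,r,b$ are the averages of $p'+\varepsilon^2G_\rho$, $\varepsilon G_\phi$, $F_\phi$, $\varepsilon F_\rho$ over the line segment joining the two states. Define $c_\pm>0$ and $u_\pm$ by

$$
c_+c_-=a,\quad c_+-c_-=m,\quad w=u_++u_-,\quad j=c_+u_+-c_-u_-.
$$

Then $aw+mj=c_+^2u_++c_-^2u_-$, and (5) becomes

$$
\partial_tu_\pm\pm\partial_x(c_\pm u_\pm)=-\sigma_\pm u_\pm+\sigma_\mp u_\mp,\qquad
\sigma_\pm=\frac{rc_\pm\pm b+(\partial_t\pm c_\pm\partial_x)c_\pm}{c_++c_-}. \tag{6}
$$

Let $\kappa=4K$. By the assumptions, $c_\pm=\sqrt a+O(\theta)$ and $\sigma_\pm=r/2+O(\theta)$, and these lie in $[1/\kappa,\kappa]$. The functions $c_\pm$, $\partial_xc_\pm$ and $\sigma_\pm$ have Lipschitz constants $O(\theta)$. We extend them as constants in time outside $[0,T]$.

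If the point named in the theorem is interior, insert a vertex there. Then subdivide the edges into *segments* of lengths $L\in[\Lambda,2\Lambda]$. The new vertices belong to $\mathcal S$ and have zero injection and identity actuators.

At a segment end $\iota$, let $g_\iota$ be the boundary value of $w$. Let the *output* $y_\iota$ be the arriving wave, which is $u_-(t,0)$ or $u_+(t,L)$. The flux of $w$ into the segment is $c_\iota g_\iota-(c_++c_-)_\iota\,y_\iota$, where $c_\iota$ is the speed of the entering wave. Also $g_\iota=\mu_\iota\Delta\rho_v$, where $\mu_\iota$ is an average of $\partial_\rho\alpha_\iota$. Thus (3) gives

$$
g_\iota=\mu_\iota\,\frac{\varepsilon d_v+\sum_{\iota'\in\partial v}(c_++c_-)_{\iota'}\,y_{\iota'}}{\sum_{\iota'\in\partial v}c_{\iota'}\mu_{\iota'}}\quad(v\in\mathcal S),\qquad g_\iota=\mu_\iota d_v\quad(v\notin\mathcal S).
$$

We write this as $\mathbf g=\mathcal W\mathbf y+\mathbf d$. Differentiating the actuator relation shows that $\dot\rho_v=O(\theta)$ for both solutions, so $\log\mu_\iota$ is $O(\theta)$-Lipschitz. Sums of positive functions preserve such a bound. Hence, whatever the vertex degrees, all the weights in this formula are positive and have $1$-Lipschitz logarithms.

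A *ray* is a characteristic continued by reflection at the ends of its segment. Along a ray, let $u_\parallel$ be the component that travels with it, and let $\perp$ denote the other family. Equation (6), with the boundary condition $u_++u_-=g$, is equivalent to

$$
u_\parallel(t)=E(t_0)u_\parallel(t_0)+\sum_sE(s)g(s)+\int_{t_0}^tE(s)\,\sigma_\perp u_\perp\,ds. \tag{7}
$$

The sum runs over the reflection times. The factor $E(s)$ equals $\exp\big(-\int_s^t(\sigma_\pm\pm\partial_xc_\pm)\big)$, multiplied by $-1$ for each reflection in $(s,t)$. The signs $\pm$ follow the current direction of the ray. This Volterra equation has a unique locally bounded solution for bounded data.

Equation (7) also applies to point masses. A unit impulse $g=\delta_s$ launches a mass $c_\iota(s)$ along a ray. The mass decays at rate $\sigma_\pm$, and each reflection multiplies it by minus the ratio of the new speed to the old. A mass $\mathsf m$ contributes $E\sigma_\perp\mathsf m/(c_++c_-)$ to the integral in (7) each time the ray crosses it. The rest of the solution, its *bounded part*, is therefore locally bounded and piecewise continuous.

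Let $k(t,s)$ be the output of this bounded part at a given end. By superposition, $\mathbf y=\mathcal K\mathbf g+\mathbf y^0$, where $\mathbf y^0$ is the output due to the initial state with zero boundary data. Each nonzero entry of $\mathcal K$ has the form

$$
g\longmapsto\int_{-\infty}^tk(t,s)g(s)\,ds+\sum_n\beta_n(t)\,g(\tau_n(t)), \tag{8}
$$

with $g=0$ at negative times. The index $n\ge1$ is even when input and output are at the same end, and odd otherwise. The ray that arrives at time $t$ after $n$ traversals departs at time $\tau_n(t)$, and

$$
\beta_n=(-1)^{n-1}e^{-\int_{\tau_n}^t(\sigma_\pm\pm\partial_xc_\pm)},\qquad
\tau_n'=\prod_{\text{traversals}}\frac{c_\pm(\text{arrival})}{c_\pm(\text{departure})}\,e^{\mp\int\partial_xc_\pm}. \tag{9}
$$

The terms with even $n$ are the negative echoes.

### B. Main Components

**Proposition 6.** *There is $M_0\ge12$, depending only on $K$, such that the following hold for any $R\ge1$, provided that $\Lambda$ is large enough and then $\theta$ is small enough.*

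*(K1) $0\le k(t,s)\le M_0k(t',s')$ whenever $t\le t'\le t+1$ and $s-1\le s'\le s$.*

*(K2) $k(t',s')\ge R\,|\beta_n(t)|\max(1,1/\tau_n'(t))$ whenever $|t'-t|\le1$ and $|s'-\tau_n(t)|\le1$. For $n=1$ we also require $s'<\tau_1(t')$.*

*(K3) Every traversal takes at least one time unit. Moreover $|\tau_1'-1|\le\frac1{10}$, and $\log\beta_1$ and $\log\tau_1'$ are $\frac1{10}$-Lipschitz.*

*(K4) $0\le y^0_\iota(t)\le M_0y^0_\iota(t')$ whenever $0\le t\le t'\le t+1$.*

The proof is in Appendix B. Put $M=\max(8M_0,K)$ and $R=6M$. We define two convex cones of bounded nonnegative functions on $[0,T]$, extended by zero to $t<0$. For $0\le h\le1$ and $t+h\le T$, their members satisfy

$$
\mathcal Q_0:\ \ g(t)\le Mg(t+h),\qquad\qquad
\mathcal Q_1:\ \ g(t)\le Me^hg(t+h)+3M\int_{t-1}^tg.
$$

A positive weight with a $1$-Lipschitz logarithm maps $\mathcal Q_0$ into $\mathcal Q_1$. A segment maps back into the smaller cone.

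**Proposition 7.** *Each operator (8) maps $\mathcal Q_1$ into $\mathcal Q_0$. So does its adjoint, after the time reversal $t\mapsto T-t$.*

*Proof of Theorem 1.* On $[0,T]$ the kernels are bounded, and the finitely many delays are at least one. Hence $\mathcal{WK}$ is a contraction in the norm $\sup_te^{-Nt}|\mathbf g(t)|$ for large $N$, and

$$
\mathbf g=\sum_{i\ge0}(\mathcal{WK})^i(\mathcal W\mathbf y^0+\mathbf d). \tag{10}
$$

(a) By (K4) and (4), every component of $\mathcal W\mathbf y^0+\mathbf d$ lies in $\mathcal Q_1$. By Proposition 7, $\mathcal{WK}$ preserves this property. Thus $\mathbf g\ge0$, and hence $\Delta\rho_v\ge0$ at every vertex.

(b) Fix $t_1\le T$ and an end $\iota$. Let $\boldsymbol\chi$ have one nonzero component, in position $\iota$. Take it to be $e^{-(t_1-t)}\mathbf 1_{t\le t_1}$, divided by $\mu_\iota(t)$ if the nodal density is wanted. Its time reversal lies in $\mathcal Q_0$, because $M\ge e^2$. By Proposition 7 the same holds for every component of $(\mathcal K^*\mathcal W^*)^i\boldsymbol\chi$, which is therefore nonnegative. Since $\mathcal W\mathbf y^0+\mathbf d\ge0$, pairing (10) with $\boldsymbol\chi$ gives $\int_0^T\boldsymbol\chi\cdot\mathbf g\ge0$. ∎

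*Proof of Proposition 7.* The adjoint has the transposed kernel, the maps $\tau_n^{-1}$, and the weights $(\beta_n/\tau_n')\circ\tau_n^{-1}$. By Proposition 6, the operator and its reversed adjoint both satisfy (K1), and both satisfy (K2) without the factor $\max(1,1/\tau_n')$. For both, the times $\tau_n(t)$ in the sum are at least two units apart, $\frac12\le\tau_1'\le\frac32$, and $\log\beta_1$ is $\frac12$-Lipschitz. We use only these facts.

Let $g\in\mathcal Q_1$, let $y$ be its image, and set

$$
\hat g(t)=\Big(g(t)-3M\int_{t-1}^tg\Big)^+,\qquad Z(t)=\int k(t,s)g(s)\,ds.
$$

Put $P=\beta_1\,g\circ\tau_1$ and $\hat P=\beta_1\,\hat g\circ\tau_1$ in the odd case, and $P=\hat P=0$ in the even case.

By definition, $\hat g(t)\le Me^hg(t+h)$. Averaging over $h$ gives $g(t)\le3M\int_{t-1}^{t+1}g$ for $t\le T-1$. By (K2), the terms with $n\ge2$ therefore have total size at most $(3M/R)Z=Z/2$. Applying (K2) on $[\tau_1-1,\tau_1]$ gives $P\le\hat P+Z/2$. Thus

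$$
0\le P+\tfrac12Z\le y\le\hat P+2Z. \tag{11}
$$

Let $t'=t+h\le T$ with $0\le h\le1$. Since $\tau_1(t')\ge\tau_1(t)+h/2$, (K2) gives

$$
Z(t')\ge R\beta_1(t)\int_{\tau_1(t)}^{\tau_1(t)+h/2}g\ \ge\ h\hat P(t).
$$

For $h\le\frac12$, the bounds on $\tau_1'$ and $\beta_1$ give $MP(t')\ge e^{-2h}\hat P(t)$. Hence $MP(t')\ge(1-2h)\hat P(t)$, and this last inequality is trivial for $h>\frac12$. It follows that $\hat P(t)\le MP(t')+2Z(t')$. Finally $Z(t)\le M_0Z(t')$ by (K1), so (11) yields

$$
y(t)\le MP(t')+(2+2M_0)Z(t')\le My(t').\qquad∎
$$

## Appendix B. Proof of Proposition 6

### A. Technical Lemmas

A *state* consists of a piecewise continuous pair $u^b=(u^b_+,u^b_-)$ and finitely many point masses, each belonging to one of the two families. Its norm is the larger of $\sup|u^b_\pm|$ and the sum of the absolute masses.

First take $c_\pm=\sigma_\pm=1$ on a segment of length $\ell$. Then $\tau_n=t-n\ell$ and $\beta_n=(-1)^{n-1}e^{-n\ell}$. The kernel is $k_0(t-s)$ at the same end and $k_1(t-s)$ at the opposite end.

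**Lemma 8.** *There are absolute constants $\ell_0,C_0\ge1$ such that the following hold for $\ell\ge\ell_0$ and $i=0,1$.*

*(a) $k_i(t)=0$ for $t<i\ell$. For $t\ge i\ell$, it has a positive lower bound on bounded sets of $(t,\ell)$.*

*(b) $k_i(t)\le C_0k_i(t')$ for $t\le t'\le t+1$.*

*(c) $k_i(t)\ge\ell e^{-t}/C_0$ for $t\ge\ell$.*

*(d) Put $\xi=\pi/\ell$, $\nu=1-\sqrt{1-\xi^2}$ and $\psi_\pm=(\xi/\nu)\sin\xi x\mp\cos\xi x$. There is a linear functional $A$ such that every solution with zero boundary data satisfies*
$$\|u(t)-e^{-\nu t}A(u(0))\psi\|\le Ce^{-2\nu t}\|u(0)\|.$$
*The constant $C$ and the norm of $A$ are bounded for bounded $\ell$. Moreover $A(\psi)=1$, and $A$ takes the value $\nu/(2\ell(1-\nu))$ on a unit impulse at either end.*

Both outputs of $\psi$ equal $1$.

We now return to (6). The system *frozen at $t_0$* has both speeds equal to $c=c_+(t_0,0)$ and both rates equal to $\sigma=\sigma_+(t_0,0)$. By scaling, Lemma 8 applies to it with $\ell=\sigma L/c\in[\Lambda/\kappa^2,2\Lambda\kappa^2]$. Its kernels $\bar k_i(t)=\sigma k_i(\sigma t)$ satisfy

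$$
\bar k_i(t)\le M_1\bar k_i(t')\quad(t\le t'\le t+3),\qquad M_1=C_0^{\lceil3\kappa\rceil}. \tag{12}
$$

Set $M_0=12M_1$. Write $\nu_{t_0},\psi_{t_0},A_{t_0}$ for the scaled decay rate, mode and functional. Choose $\Lambda$ so large that, for all frozen systems,

$$
\ell\ge\max(\ell_0,\;4\kappa C_0e^{3\kappa}R),\qquad \nu_{t_0}\le\frac1{10\kappa},\qquad\Lambda\ge\kappa. \tag{13}
$$

The frozen parameters now range over a fixed compact set.

**Lemma 9.** *Fix $T_1$. For small $\theta$ and every $t_0$, there is an injective map $\Theta=(\tilde t,\tilde x)$ on $[t_0,t_0+4T_1]\times[0,L]$ that is the identity at $t=t_0$, preserves both ends, and maps rays to frozen rays. The Lipschitz constant of $\Theta-\mathrm{id}$ is $O(\theta)$.*

*Let $u$ and $\bar u$ be the true and frozen solutions generated either by the same state of norm one at $t_0$, with zero boundary data, or by unit impulses at corresponding boundary points. Then $u^b=\bar u^b\circ\Theta+O(\theta)$, and corresponding masses agree up to a factor $1+O(\theta)$.*

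Let $C_1\ge1$ bound $\|\psi_t\|$ and the norm of $A_t$. Given $B\ge4C_1$, call a state *aligned at $t$* if $0<\|u\|\le BA_t(u)$. For $\gamma>0$ we have

$$
\|u-\gamma\psi_t\|\le\frac{\gamma}{2C_1}\quad\Longrightarrow\quad A_t(u)\ge\frac\gamma2\ \text{ and $u$ is aligned at $t$.} \tag{14}
$$

**Lemma 10.** *Fix $B$, take $T_1$ large, and then take $\theta$ small. Let a solution of (6) with zero boundary data be aligned at $t_0$, and put $\gamma(t)=A_{t_0}(u(t_0))e^{-\nu_{t_0}(t-t_0)}$. Then*

$$
\|u(t)-\gamma(t)\psi_t\|\le\frac{\gamma(t)}{10C_1}\qquad(T_1\le t-t_0\le3T_1). \tag{15}
$$

*For all $t\ge t_0+T_1$ and $t\le t'\le t+1$, each output satisfies*

$$
\frac{\|u(t_0)\|}{2B}\,e^{-(t-t_0)/(5\kappa)}\le y(t)\le2y(t'). \tag{16}
$$

*Proof of Lemma 8.* Let $I_n$ denote the modified Bessel functions; the standard facts about them used below are in [13, Ch. 10]. Put $z=\sqrt{t^2-x^2}$ and $\Phi(z)=I_1(z)/z$. The fundamental matrix on the line [10], [11] is $e^{-t}\operatorname{diag}(\delta_t,\delta_{-t})+\Gamma$, where

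$$
\Gamma(t,x)=\frac{e^{-t}}2\begin{pmatrix}(t+x)\Phi(z)&I_0(z)\\ I_0(z)&(t-x)\Phi(z)\end{pmatrix}\mathbf 1_{|x|<t}.
$$

Zero boundary data correspond to the $2\ell$-periodic extension with $u_\pm(-x)=-u_\mp(x)$. A unit impulse at $x=0$ corresponds to the periodized datum $(1,-1)^{\mathsf T}\delta_0$. In the sum over images the terms odd in $x$ cancel, so

$$
k_0(t)=-\frac12\sum_{n\in\mathbb Z}U(t,2n\ell),\qquad k_1(t)=\frac12\sum_{n\in\mathbb Z}U(t,(2n+1)\ell),
$$

where $U=e^{-t}(t\Phi(z)-I_0(z))\mathbf 1_{|x|<t}$.

*Times $t\le\ell^2/6$.* From $I_0=I_2+2\Phi$ and $I_2\le I_1\le I_0$ we get $z\Phi\le I_0\le(z+2)\Phi$. Also $x^2/(2t)\le t-z\le x^2/t$, so $t-z\ge3$ when $t\le x^2/6$. Therefore

$$
\frac{x^2}{6t}\,\Phi(z)\le e^tU(t,x)\le\frac{x^2}{t}\,\Phi(z)\qquad(|x|<t\le x^2/6). \tag{17}
$$

This applies to every nonzero term of $k_1$. Since $\Phi$ is increasing, it gives (b) for $k_1$ in this range. Using $\Phi(z)\ge\frac12(1+z^2/8)$ and $t\le\ell+z$ in the terms $x=\pm\ell$ gives $e^tk_1\ge\ell/24$. This proves (a) and (c) for $k_1$ in this range.

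For $k_0$, put $b_0(t)=-U(t,0)=e^{-t}(I_0(t)-I_1(t))>0$. As $t\to\infty$ we have $b_0\sim\frac12e^{-t}\Phi(t)$, and $b_0$ is comparable to $(1+t)^{-3/2}$ on $[0,\infty)$.

The product formula for $I_1$ shows that $\log\Phi$ is concave as a function of $z^2$. Its derivative in that variable is $I_2/(2zI_1)\sim1/(2z)$. Hence $\Phi(z)\le\Phi(t)e^{-x^2/(3t)}$ for large $t$. For large $\ell$ and $2\ell\le t\le\ell^2/6$, (17) now gives

$$
0\le\sum_{n\ge1}U(t,2n\ell)\le3b_0(t)\sum_{n\ge1}24n^2e^{-8n^2}\le\tfrac14b_0(t).
$$

The sum vanishes for $t<2\ell$. Thus $b_0/4\le k_0\le b_0/2$, which gives (a)–(c) for $k_0$ in this range.

*Times $t\ge\ell^2/7$.* Let $\xi$ now be the Fourier variable, and put $\omega^2=1-\xi^2$. Solving the transformed system gives

$$
\hat\Gamma=e^{-t}\Big[\cosh(t\omega)I+\frac{\sinh(t\omega)}\omega H-\operatorname{diag}(e^{-\mathrm it\xi},e^{\mathrm it\xi})\Big],\qquad H=\begin{pmatrix}-\mathrm i\xi&1\\1&\mathrm i\xi\end{pmatrix}.
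$$

For $t\ge1$ we obtain, with absolute constants,

$$
\hat\Gamma=\begin{cases}
\frac12e^{-(1-\omega)t}(I+H/\omega)+O(e^{-t}),&|\xi|\le\frac12,\\[2pt]
O(te^{-t/8}),&\frac12<|\xi|\le2,\\[2pt]
e^{-t}\big[(N_+e^{\mathrm it\xi}+N_-e^{-\mathrm it\xi})/\xi+O(t^2/\xi^2)\big],&|\xi|>2.
\end{cases}
$$

The matrices $N_\pm=O(t)$ do not depend on $\xi$. The last line uses $\omega=\mathrm i(\xi-\frac1{2\xi}+O(|\xi|^{-3}))$.

The periodization of $\Gamma$ is piecewise smooth, so its Fourier series converges away from its jumps. The partial sums of $\sum\sin(m\vartheta)/m$ are uniformly bounded, which controls the terms of order $1/\xi$. With $\xi_m=m\pi/\ell$, $\omega_m=\omega(\xi_m)$ and $\nu_m=1-\omega_m$, it follows that

$$
\sum_n\Gamma(t,x+2n\ell)=\frac1{4\ell}\sum_{|\xi_m|\le1/2}e^{-\nu_mt+\mathrm i\xi_mx}\Big(I+\frac{H(\xi_m)}{\omega_m}\Big)+O(t^2e^{-t/8}). \tag{18}
$$

Applying this to $(1,-1)^{\mathsf T}$ gives

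$$
k_i(t)=\frac1{2\ell}\sum_{0<\xi_m\le1/2}(-1)^{i(m+1)}\frac{\nu_m}{\omega_m}e^{-\nu_mt}+O(t^2e^{-t/8}). \tag{19}
$$

Since $\nu_m=\xi_m^2/(1+\omega_m)$ and $\omega_m\ge\sqrt3/2$, we have

$$
\nu_m\ge m^2\nu_1,\qquad \frac{\pi^2}{2\ell^2}\le\nu_1\le\frac{\pi^2}{\ell^2},\qquad \frac{\nu_m}{\omega_m}\le\frac54m^2\frac{\nu_1}{\omega_1}.
$$

For $t\ge\ell^2/7$, the total size of the terms with $m\ge2$, relative to the first term, is therefore at most

$$
\frac54\sum_{m\ge2}m^2e^{-(m^2-1)\pi^2/14}<\frac23.
$$

The first term is comparable to $\ell^{-3}e^{-\nu_1t}$, so the remainder in (19) is uniformly negligible for large $\ell$. Thus $k_i$ lies between $\frac14$ and $2$ times the first term, which gives (a)–(c) in this range. The two time ranges overlap by more than one unit, so (b) holds throughout.

For (d), convolve (18) with the extended initial state. The term $m=0$ vanishes because $u_++u_-$ is odd. The terms $m=\pm1$ give $e^{-\nu t}$ times a multiple of the odd eigenmode $\psi$, and this multiple defines $A$. All other terms, including the point masses, are $O(e^{-2\nu t})\|u(0)\|$. For $t\le1$ the estimate follows from boundedness. The solution $e^{-\nu t}\psi$ gives $A(\psi)=1$, and (19) gives the value on an impulse. ∎

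*Proof of Lemma 9.* Let $X_\pm$ be constant along the $\pm$ characteristics, with $X_\pm=\mp x/c$ at $t=t_0$. Impose $X_-=X_+$ at $x=0$ and $X_-=X_++2L/c$ at $x=L$. These functions are continuous and piecewise $C^1$.

The quantities $J_\pm=\mp c\,\partial_xX_\pm$ equal $1$ at $t_0$. They have logarithmic derivative $\mp\partial_xc_\pm$ along characteristics, and they satisfy $c_+J_+=c_-J_-$ at the ends. The number of reflections is bounded. Hence $J_\pm=1+O(\theta)$ and $\partial_tX_\pm=c_\pm J_\pm/c=1+O(\theta)$. The map

$$
\tilde t=t_0+\tfrac12(X_++X_-),\qquad\tilde x=\tfrac c2(X_--X_+)
$$

therefore has the stated properties.

The claim about masses follows from their decay and reflection rules. For the bounded parts, write (7) for $u$ along a ray and for $\bar u$ along its image, parametrizing both by $t$. Reflections and crossings with point masses correspond exactly, and their number per mass is bounded. Since $d\tilde t=(1+O(\theta))dt$, corresponding coefficients differ by $O(\theta)$. Gronwall's inequality first bounds $u^b$ and $\bar u^b$, and then gives $u^b-\bar u^b\circ\Theta=O(\theta)$. ∎

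*Proof of Lemma 10.* The mode depends smoothly on $x$ and on the frozen parameters. By Lemmas 8(d) and 9, the left side of (15) is therefore at most

$$
B\big(Ce^{-\nu_{t_0}T_1}+O(\theta)\big)\gamma(t),
$$

with $C$ independent of $T_1$. The rates $\nu_{t_0}$ have a positive lower bound. So (15) holds if $T_1\ge10\kappa$ is large and $\theta$ is small.

By (14), the solution is aligned again at $t_0+T_1$, with amplitude at least $\gamma(t_0+T_1)/2$. We may therefore restart at every time $t_0+iT_1$. On each resulting window, the outputs lie between $0.9$ and $1.1$ times the corresponding $\gamma$. Any $t,t'$ as in the statement lie in a common window, which gives the upper bound in (16). The lower bound follows from $\nu_t\le1/(10\kappa)$ and $2^{-i}\ge e^{-iT_1/(10\kappa)}$. ∎

### B. Proof of Proposition 6

*Step 1: the initial state and the choice of $B$.* Freeze at $t_0=0$, and let $N=\max_x(|w|+|j|)$ at that time. Assumption 2(iii) and (5) give

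$$
j_x=O(\theta N),\qquad c^2w_x+2\sigma j=O(\theta N).
$$

Hence $(w,j)$ is within $O(\theta N)$ of the frozen steady state with the same end values of $w$. In that state $w$ is affine and $j=-c^2w_x/(2\sigma)$. For small $\theta$, it follows that $N$ is at most a constant times $N_0=w(0,0)+w(0,L)$. So either $u(0)=0$, in which case (K4) is trivial, or

$$
u(0)=N_0\big(u^*+O(\theta)\big),
$$

where $u^*$ is a frozen steady state with end values $g_0,g_1\ge0$ and $g_0+g_1=1$. We let $g_0$ refer to the end where the output is read.

Let $\bar y$ be the frozen output from $u^*$ with zero boundary data. With the constant boundary data $g_0,g_1$ the output would be constant, and $\bar y(t)\to0$ by Lemma 8(d). By (8), $\bar y(t)$ is therefore the total weight that the two impulse responses, multiplied by $g_0$ and $g_1$, place on delays greater than $t$.

By Lemma 8(c) and (13), $e^{-n\ell}\le\frac12\int_{n\ell}^{n\ell+1}k_i$ for $n\ge1$. Thus

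$$
\tfrac12Y\le\bar y\le\tfrac32Y,\qquad Y(t)=\int_t^\infty(g_0\bar k_0+g_1\bar k_1). \tag{20}
$$

By (19), $A_0(u^*)=\lim_{t\to\infty}e^{\sigma\nu t}\bar y(t)$ has a positive lower bound that depends only on $K$ and $\Lambda$. The same is true of the amplitude of a unit impulse. We fix $B$ so that, for small $\theta$, every nonzero $u(0)$ and every unit impulse is aligned at its starting time.

*Step 2: (K1).* Suppose first that $t-s\le3T_1$, and freeze at $s-1$. By Lemmas 8(a) and 9,

$$
\tfrac12\bar k_i(\tilde t-\tilde s)\le k(t,s)\le2\bar k_i(\tilde t-\tilde s) \tag{21}
$$

throughout the window. Here $\tilde s$ and $\tilde t$ are the transformed times at the input and output ends. Before the first arrival all three expressions vanish, because $\Theta$ preserves rays. Passing from $(t,s)$ to $(t',s')$ increases $\tilde t-\tilde s$ by an amount in $[0,3]$. So (12) gives (K1) with constant $4M_1$.

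Now suppose that $t-s\ge2T_1$, and let $u^s,u^{s'}$ be the solutions generated by impulses at $s,s'$. At time $s+T_1$, (15) holds for both, with amplitudes $\gamma$ and $\gamma'$. By Lemma 8(d),

$$
\gamma'/\gamma=e^{-\nu_s(s-s')}+O(\theta)\ge0.9.
$$

Hence $2\gamma'+\gamma\le5(2\gamma'-\gamma)$, and (14) shows that $2u^{s'}-u^s$ is aligned at $s+T_1$. Applying (16) to $u^s$, to this combination, and to $u^{s'}$ gives

$$
0<k(t,s)\le2k(t,s')\le4k(t',s').
$$

*Step 3: (K2).* Suppose first that $t-\tau_n(t)\le2T_1$, and freeze at $\tau_n(t)-1$. By (9), $|\beta_n|\max(1,1/\tau_n')\le2e^{-n\ell}$. The normalized delay $\sigma(\tilde t'-\tilde s')$ is within $3\kappa$ of $n\ell$. It is at least $\ell$, by (13) when $n\ge2$ and by the extra condition when $n=1$. Then (21), Lemma 8(c) and (13) give

$$
k(t',s')\ge\frac{\ell}{2\kappa C_0}e^{-n\ell-3\kappa}\ge2Re^{-n\ell}.
$$

Now suppose that $D=t-\tau_n(t)\ge2T_1$. Each traversal contributes $O(\theta)$ times its duration to $\log\tau_n'$. So (9) and (16) give

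$$
|\beta_n|\max(1,1/\tau_n')\le e^{-D/(2\kappa)},\qquad k(t',s')\ge\frac{e^{-(D+2)/(5\kappa)}}{2\kappa B}.
$$

These imply (K2) when $T_1$ is large in terms of $\kappa$, $B$ and $R$.

*Step 4: (K3).* A traversal takes time at least $\Lambda/\kappa\ge1$, and (9) gives $\tau_1'=1+O(\theta)$. Parametrize a single traversal by $x$. The exponents in (9) become integrals over $[0,L]$ of $O(\theta)$-Lipschitz functions, evaluated on a characteristic. That characteristic depends on $t$ with a bounded Lipschitz constant. Thus $\log\beta_1$ and $\log\tau_1'$ are $O(\theta)$-Lipschitz.

*Step 5: (K4).* On $[0,3T_1]$, Lemma 9 and (20) show that $y^0(t)$ is within a factor $2$ of $N_0\bar y(\tilde t)$. By (12), $Y(t)\le M_1Y(t+h)$ for $0\le h\le3$. Together with (20), this gives (K4) on that interval with constant $12M_1=M_0$. For $t\ge T_1$, use Step 1 and (16). ∎

## Appendix C. Proofs of Propositions 2 and 3

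*Proof of Proposition 2.* Let the second solution be the constant state $(1,0)$. In the units of Appendix A, the difference solves (6) with $c_\pm=\sigma_\pm=1$ on a segment of length $\ell=L/\varepsilon$. Prescribe zero initial data, $j(t,0)=d(t)\ge0$ and $w(t,\ell)=0$, where $d$ is smooth and vanishes near $t=0$. The problem is linear, so multiplying $d$ by a small constant ensures Assumption 2(ii).

For $t<3\ell$, the method of images gives

$$
\begin{aligned}
w(t,0)&=d(t)-2e^{-2\ell}d(t-2\ell)+(\zeta_0*d)(t),\\
j(t,\ell)&=2e^{-\ell}d(t-\ell)+(\zeta_1*d)(t).
\end{aligned}
$$

Each $\zeta_i$ is a signed sum of boundedly many entries of $\Gamma$, so $|\zeta_i|\le C$ for an absolute constant $C$.

(i) Let $d$ be a pulse of height $1$ and width $h$, supported in $(0,\ell)$, with its peak at $t_*$. Then $w(t_*+2\ell,0)\le-2e^{-2\ell}+Ch$, which is negative for small $h$.

(ii) Let $d$ increase to $1$ by time $\ell/2$ and then stay constant, so that (4) holds. Then $w(5\ell/2,0)\le1-2e^{-2\ell}+3C\ell$, which is negative for small $\ell$.

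(iii) Let $d$ increase to $2$, decrease to $1$, and then stay constant, with $d'(t_*)=-N$ at some $t_*<\ell$. Condition (4) holds with $K=2$. At the point $(t_*+\ell,\ell)$,
$$w_x=-j_t-2j\ge2e^{-\ell}N-C'.$$
The constant $C'$ does not depend on $N$, because $d\le2$ and $\int|d'|=3$. For large $N$ we have $w_x>0$ and $w=0$ at that point, so $w<0$ immediately to its left. ∎

*Proof of Proposition 3.* Put $w=-\Delta\rho$ and $j=-\Delta\phi$. The function $V(t)=\sum_e\int w^+dx$ is Lipschitz, and $V(0)=0$. For almost every $t$, the derivative $V'(t)$ is the sum of $j(a)-j(b)$ over the components of $\{w(t,\cdot)>0\}$ in each edge, where $a<b$ are their endpoints.

If $w(a)=0$, then $w_x(a)\ge0$, and (2) gives $j(a)\le0$. Similarly, $w(b)=0$ gives $j(b)\ge0$. The remaining endpoints are exactly the edge ends at vertices where $\Delta\rho_v<0$. At such a vertex their contributions add up to $-\Delta q_v\le0$. Hence $V'\le0$, and so $V\equiv0$. ∎
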